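\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Model}{Model}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Tail Bounds For Approximate Proximal-Gradient Descent\\
Under Rare Extreme Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\bfseries
We determine how large the objective gap of approximate proximal-gradient
descent (AxPGD) can be when its gradient and proximal steps suffer centered
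errors whose squared size has mean at most $v$ and maximum at most $b$. The
worst-case quantile of the last iterate is found up to universal constants,
for every number of iterations, every failure probability $\delta\le1/2$ and
every $v<b$. The exact scale of the far tail is
$\kappa/2=(b^2-v^2)/(4b\log(b/v))$. When $b\ge9v$, with probability $1-\delta$
the gap stays below $(1+\eta)(\kappa/2)\log(k/\delta)+C_\eta$ at all iterations
$k$ simultaneously, for any $\eta>0$, and the constant $\kappa/2$ is attained.
These results correct and strengthen the main theorem of Hamadouche, Wallace
and Mota. They are dimension-free and assume nothing about the iterates.
\end{abstract}

\noindent\textbf{Key words.} Convex Optimization, Proximal Gradient Descent,
Approximate Algorithms, Last Iterate, Concentration Inequalities

\smallskip
\noindent\textbf{AMS subject classifications.} 65K05, 90C25, 60F10

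\section{INTRODUCTION}
Consider the composite optimization problem
\begin{equation}\label{eq:problem}
\underset{x\in\R^n}{\text{minimize}}\quad f(x)=g(x)+h(x),
\end{equation}
where $g$ is convex and smooth, while $h$ is convex and may be nonsmooth or
encode constraints. Moreau~\cite{moreau} associated with such a function the
envelopes
\begin{equation}
f_\tau(x)=\min_z\Big\{f(z)+\frac1{2\tau}\norm{z-x}^2\Big\},\qquad\tau>0,
\end{equation}
whose minimizer is written $\prox_{\tau f}(x)$. The proximal-gradient method
alternates a gradient step on $g$ with a proximal step on $h$. On
reduced-precision hardware neither step is exact, and the machine runs the
\emph{approximate proximal-gradient descent} (AxPGD) scheme
\begin{equation}\label{eq:axpgd}
x^k\in\prox^{\epsilon_k}_{sh}\Big(x^{k-1}-s\big(\nabla g(x^{k-1})+\xi^k\big)\Big).
\end{equation}
Here $s$ is the stepsize, $\xi^k$ is the gradient error, and
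$\prox^\epsilon_{sh}(y)$ is the set of $\epsilon$-minimizers of
$h+\frac1{2s}\norm{\cdot-y}^2$.

Hamadouche, Wallace and Mota~\cite{hwm} pointed out that computational errors
are often small most of the time and large on rare occasions. They proposed
bounds on the gap $\Delta_k=f(x^k)-\min f$ that use the variance of the errors
as well as their range. In this paper we ask for the best bound of that kind.

\subsection{Our approach}
We use two potentials. The first is the Moreau envelope with a parameter that
decreases along the run. It is due to Condat and Richt\'arik~\cite{cr},
following an observation of Grimmer and Shen~\cite{gs}. They decrease the
parameter at the largest possible speed, which is exact in expectation. We
decrease it more slowly, leaving a negative drift that absorbs the fluctuations.
Sharp constants come from using two speeds, because early errors act through
their variance and late errors through their extreme values.

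The second potential is an exponentially weighted integral of the squared
distances to all sublevel sets of one fixed envelope. It does not depend on a
horizon, so it controls all iterations at once.

\subsection{Applications}
To test a reduced-precision solver, for instance in model predictive control,
one needs a threshold that a correct implementation exceeds with probability at
most $\delta$. Theorems~\ref{thm:upper}, \ref{thm:order} and~\ref{thm:sharp}
concern a test at a fixed iteration. Theorem~\ref{thm:uniform} concerns a
monitor that checks every iteration of an unlimited run.

\subsection{Contributions}
Let $D$ bound the initial distance to a solution. Let $v$ and $b$ bound the mean
and the maximum of the squared error size (Model~\ref{model}), and put
\begin{equation}\label{eq:kappa}
\kappa=\frac{b^2-v^2}{2b\log(b/v)},\qquad \rho=\frac v\kappa .
\end{equation}
\begin{enumerate}
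\item We find the worst-case $(1-\delta)$-quantile of $\Delta_k$ up to universal
constants in all the parameters (Theorem~\ref{thm:order}). Its dependence on
$1/\delta$ changes from polynomial to logarithmic at $\delta=v/b$.
\item For large $k$ we show that this quantile equals
\[
\frac{D^2}{4sk}+\frac v4\log k+\frac\kappa2\log\frac1\delta
\]
up to a factor between $1-o(1)$ and $1+\rho+o(1)$, where $\rho\to0$ as the
extreme errors become rarer. Each of the three constants is exact when its term
dominates (Theorem~\ref{thm:sharp}).
\item For $b\ge9v$ we prove a bound that holds at all iterations and has the
optimal leading constant. In particular
$\limsup_k\Delta_k/\log k\le\kappa/2$ almost surely, with equality for a
one-dimensional problem (Theorem~\ref{thm:uniform}).
\end{enumerate}
The upper bounds allow gradient and proximal errors together. Each lower bound
is attained with either type of error alone.

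\subsection{Organization}
Section~\ref{sec:related} reviews the closest bounds. Section~\ref{sec:main}
gives the setting, the theorems and their proofs. Section~\ref{sec:num}
evaluates the constants, and Section~\ref{sec:concl} lists what remains open.

\section{RELATED WORK}\label{sec:related}
Schmidt, Le Roux and Bach~\cite{slb} bounded the effect of deterministic errors
through the sums of $\norm{\xi^i}$ and $\sqrt{\epsilon_i}$. For centered random
errors, Hoeffding-type bounds on the averaged iterate were given
in~\cite{hwwm}. The main theorem of~\cite{hwm} (Theorem~3.2 there) states that,
for large $k$,
\begin{equation}\label{eq:hwm}
\Delta_{k+1}\le\frac{D^2}{2sk}+\E[\epsilon_k]+\frac{\gamma\,\sigma}{\sqrt k}
\end{equation}
with probability approximately at least $p^k(1-4e^{-\gamma^2/2})$. Here $\sigma$
is a sum of three standard deviations, and $p$ is the assumed probability that
an iterate is no farther from a solution than $x^0$.

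Unless $p=1$, this probability vanishes exponentially. Even for $p=1$,
\eqref{eq:hwm} cannot hold for the last iterate. Take $g(x)=x^2/2$, $h=0$,
$s=1$, $x^0=1$ and $\epsilon_k=0$. Let the $\xi^k$ be independent, equal to
$\pm1$ with probability $q/2$ each and to $0$ otherwise. Then $x^k=-\xi^k$, so
$p=1$, but $\PP(\Delta_k=1/2)=q$ for all $k\ge1$. This contradicts
\eqref{eq:hwm} once $\gamma$, and then $k$, are large. Our theorems give the
correct form of the bound.

The strongest related results that we know assume exact proximal steps. Grimmer
and Shen~\cite{gs} for $h=0$, and Condat and Richt\'arik~\cite{cr} in general,
found the exact worst-case \emph{expected} gap. For a constant stepsize it is
\begin{equation}\label{eq:mean}
\frac{D^2}{4sk}+\frac v4\log k+O(v).
\end{equation}
High-probability bounds on the last iterate go back to Harvey et
al.~\cite{hlpr}. Liu and Zhou~\cite{lz} obtained them for composite problems on
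unbounded domains, under the conditional sub-Gaussian assumption
$\E\exp(s\norm{\xi^k}^2/\bar v)\le e$. The best bound of this type known to us
(see~\cite[Appendix~B]{lcw}) has the form
\begin{equation}\label{eq:subg}
\Delta_k=O\Big(\frac{D^2}{sk}+\bar v\log k+\bar v\log\frac1\delta\Big).
\end{equation}
To cover rare extreme errors, $\bar v$ must be of order $\kappa$, which exceeds
$v$ by an unbounded factor. Thus \eqref{eq:subg} has the right order in its last
term when $\delta$ is very small, but not in its middle term, nor in its last
term when $\delta$ is far above $v/b$. We obtain the right order throughout, and
we join the constants of \eqref{eq:mean} to the exact tail constant.

Cesari and Colomboni~\cite{cc} found last-iterate quantiles for Lipschitz sample
losses, up to dimension-dependent constants and without a variance parameter.
Van Parys~\cite{vp} studies optimal failure exponents for averaged subgradient
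methods with tuned stepsizes. Exponential tails under a nonvanishing drift go
back to Hajek~\cite{hajek} and were developed for stochastic approximation
in~\cite{lwy}; we assume no such drift. Our second potential is related to the
truncated test functions of~\cite{bgt}, and to the distances to sublevel
intervals used in~\cite{bccp} for expectation bounds on the line.

\section{MAIN RESULTS}\label{sec:main}
We first fix the setting and then prove the bounds in turn.

\subsection{Setup and algorithms}
We run \eqref{eq:axpgd} from a deterministic point $x^0$. Define the exact
proximal point and the proximal residual by
\[
\bar x^k=\prox_{sh}\big(x^{k-1}-s(\nabla g(x^{k-1})+\xi^k)\big),
\qquad r^k=x^k-\bar x^k .
\]
Strong convexity of the proximal subproblem gives
$\norm{r^k}^2\le2s\epsilon_k$. The total size of the errors at step $k$ is
\[
Z_k=\sqrt s\,\norm{\xi^k}+\sqrt{2\epsilon_k}.
\]

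\subsection{Problem assumptions and error models}
\begin{Assumption}\label{ass}
The function $h$ is closed, proper and convex. The function $g$ is convex on
$\R^n$ with $L$-Lipschitz gradient, and $0<s\le1/L$. Problem~\eqref{eq:problem}
has a solution $x^\star$ with $\norm{x^0-x^\star}\le D$.
\end{Assumption}

\begin{Model}\label{model}
The errors $(\xi^k,r^k,\epsilon_k)$ are adapted to a filtration $(\F_k)$. With
$\E_k=\E[\,\cdot\mid\F_k]$ and constants $0<v<b$, almost surely
\[
\E_{k-1}\xi^k=\E_{k-1}r^k=0,\qquad \E_{k-1}Z_k^2\le v,\qquad Z_k^2\le b .
\]
\end{Model}

Both hypotheses are in force from now on. Model~\ref{model} is the error model
of~\cite{hwm} with moments conditioned on the joint past. If the entries of
$\xi^k$ have range $M$ and variances $\sigma_j^2$, and
$\epsilon_k\le\varepsilon_0$ has mean $\bar\epsilon$, one may take
$\sqrt b=\sqrt{sn}\,M+\sqrt{2\varepsilon_0}$ and
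$\sqrt v=(s\sum_j\sigma_j^2)^{1/2}+\sqrt{2\bar\epsilon}$. The errors need not be
stationary, and $\xi^k$ and $r^k$ may depend on each other.

Let $Q_k(\delta)$ be the smallest $t$ such that $\PP(\Delta_k>t)\le\delta$ for
all problems and errors satisfying these hypotheses with given $s,D,v,b$. The
dimension and $L\le1/s$ are arbitrary. Put $q=v/b$ and $\ell=\log(1/q)$. Then
$\kappa=v\sinh(\ell)/\ell$, and $\tanh\ell\le\ell<\sinh\ell$ gives
\begin{equation}\label{eq:kappabounds}
v<\kappa\le\frac b{\log(e/q)} .
\end{equation}

\paragraph{Normalization.}
In all proofs we take $s=1$ and $\min f=0$. The substitution $x=\sqrt s\,x'$
reduces to this case. It preserves $\Delta_k$ and $Z_k$, and it replaces $L$ by
$sL\le1$ and $D^2$ by $D^2/s$. We use the following standard facts~\cite{bc}.
Proximal maps are nonexpansive, $\nabla g$ is $1$-cocoercive, and $f_\tau$ is
convex and differentiable. Moreover, $z=\prox_{\tau f}(x)$ if and only if
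$p=(x-z)/\tau\in\partial f(z)$, and then
\begin{equation}\label{eq:env}
\nabla f_\tau(x)=p,\qquad
f_\tau(x)=f(z)+\frac\tau2\norm p^2\le\frac{\norm{x-x^\star}^2}{2\tau}.
\end{equation}
Each iterate is a bounded random vector, so integrability causes no difficulty.

We next collect the probabilistic tools. Let $\pi$ be the law with mass
$q/(1+q)$ at $\sqrt b$ and mass $1/(1+q)$ at $-q\sqrt b$. It has mean $0$ and
variance $v$. Let $\Lambda$ be its logarithmic moment generating function, and
set
\begin{equation}\label{eq:muI}
\mu=(1-q)\sqrt b,\qquad I=\frac{1-q}{1+q}\,\ell,
\qquad\text{so that}\qquad \mu^2=2\kappa I .
\end{equation}

\begin{lemma}[\textbf{Classical inequalities}]\label{lem:prob}\hfill
\begin{enumerate}
\item[(i)] If $\E Y=0$, $\E Y^2\le v$ and $Y\le\sqrt b$, then
$\log\E e^{\lambda Y}\le\Lambda(\lambda)\le\kappa\lambda^2/2$ for all
$\lambda\ge0$.
\item[(ii)] A sum of $m$ independent variables with law $\pi$ is at least
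$\mu m$ with probability $e^{-(I+o(1))m}$.
\item[(iii)] For square-integrable martingale differences $X_i$ and
$\alpha,t>0$,
\[
\PP\Big(\sum_{i\le k}X_i\ge t+\alpha\sum_{i\le k}\E_{i-1}X_i^2\Big)
\le\frac1{1+\alpha t}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The first inequality in (i) is Bennett's lemma~\cite[Lemma~2.4.1]{dz}. The law
$\pi$ is that of $(1+q)\sqrt b\,(X-\nu)$, where $X$ is Bernoulli with mean
$\nu=q/(1+q)$. The second inequality is therefore the Kearns--Saul
inequality~\cite{ks,bk},
\[
\log\E e^{t(X-\nu)}\le\frac{1-2\nu}{4\log((1-\nu)/\nu)}\,t^2 .
\]
The event in (ii) says that the average of $m$ copies of $X$ is at least
$1-\nu$. By Cram\'er's theorem~\cite{dz} its rate is
$(1-2\nu)\log((1-\nu)/\nu)=I$. Part (iii) is the Dubins--Savage
inequality~\cite{ds}.
\end{proof}

A \emph{linear error term} at step $k$ is a variable
$Y=\ip u{\xi^k}+\ip{u'}{r^k}$, where $u,u'$ are $\F_{k-1}$-measurable and have
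norm at most $1$. It satisfies $\E_{k-1}Y=0$ and $|Y|\le Z_k$, so
Lemma~\ref{lem:prob}(i) applies to it conditionally.

Part (c) of the next lemma is a variant of~\cite[Lemma~3.5]{cr} that allows
proximal errors and retains a negative drift.

\begin{lemma}[\textbf{One step of AxPGD}]\label{lem:step}
Write $x=x^{k-1}$, $x^+=x^k$ and $\tilde x=\prox_h(x-\nabla g(x))$, and drop the
index $k$ elsewhere.
\begin{enumerate}
\item[(a)] $f(x^+)\le f_1(x)+Z^2/2$.
\item[(b)] For every $z$ with $f(z)<\infty$,
\[
\norm{x^+-z}^2+2\big(f(x^+)-f(z)\big)
\le\norm{x-z}^2+2\ip{\tilde x-z}{r-\xi}+2Z^2 .
\]
\item[(c)] Let $\tau\ge2$ and $z=\prox_{\tau f}(x)$. Then
$\norm{\tilde x-z}\le\norm{x-z}$. For $0\le c<2$ there is a linear error term
$Y$ such that
\[
f_{\tau-c}(x^+)\le f_\tau(x)+PY-\Gamma(\tau,c)P^2+\frac{Z^2}{2(\tau-c)},
\]
where
\[
P=\frac{\tau-1}{\tau-c}\norm{\nabla f_\tau(x)},\qquad
\Gamma(\tau,c)=\frac{(\tau-c)\big((2-c)\tau-1\big)}{2(\tau-1)^2}.
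\]
\end{enumerate}
In particular $\Gamma(\tau,0)\ge1$, $\Gamma(\tau,1)=1/2$, and
$\Gamma(\tau,c)\to1-c/2$ as $\tau\to\infty$.
\end{lemma}
\begin{proof}
The function
$\Psi(y)=g(x)+\ip{\nabla g(x)+\xi}{y-x}+\frac12\norm{y-x}^2+h(y)$ is
$1$-strongly convex with minimizer $\bar x$. Hence
$\Psi(x^+)\le\Psi(z)-\frac12\norm{\bar x-z}^2+\epsilon$. The descent lemma at
$x^+$ and the convexity of $g$ at $z$ turn this into
\begin{equation}\label{eq:base}
f(x^+)\le f(z)+\tfrac12\norm{x-z}^2-\tfrac12\norm{\bar x-z}^2
-\ip\xi{\bar x-z}-\ip\xi r+\epsilon .
\end{equation}
The last four terms add up to at most
$\frac12\norm\xi^2+\norm\xi\sqrt{2\epsilon}+\epsilon=Z^2/2$. Minimizing over $z$
gives (a).

Since $x^+=\bar x+r$, \eqref{eq:base} also bounds the left side of (b) by
\[
\norm{x-z}^2+2\ip{\bar x-z}{r-\xi}-2\ip\xi r+\norm r^2+2\epsilon .
\]
We have $\norm{\bar x-\tilde x}\le\norm\xi$. After replacing $\bar x$ by
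$\tilde x$, the remainder is therefore at most
$2\norm\xi^2+4\norm\xi\sqrt{2\epsilon}+4\epsilon=2Z^2$. This proves (b).

For (c), put $p=(x-z)/\tau$ and $a=(\tau-1)\norm p$. Since $p\in\partial f(z)$,
we have $z=\prox_h(z-\nabla g(z)+p)$. Let $d=\nabla g(x)-\nabla g(z)$ and
\[
w=\big(x-\nabla g(x)\big)-\big(z-\nabla g(z)+p\big)=(\tau-1)p-d .
\]
Cocoercivity gives $\tau\ip pd\ge\norm d^2$. As $2(\tau-1)\ge\tau$, it follows
that $\norm w\le a$. By nonexpansiveness,
$\norm{\tilde x-z}\le a\le\norm{x-z}$ and $\norm{\bar x-z}\le\norm{w-\xi}$.
Consequently
\begin{align*}
\norm{x^+-z}^2
&\le\norm{w-\xi}^2+2\ip{\tilde x-z}r+2\norm\xi\norm r+\norm r^2\\
&\le a^2+2aY+Z^2,
\end{align*}
where $aY=-\ip w\xi+\ip{\tilde x-z}r$, and $Y=0$ if $a=0$. Insert this into
\[
f_{\tau-c}(x^+)\le f(z)+\frac{\norm{x^+-z}^2}{2(\tau-c)},
\]
and use $f(z)=f_\tau(x)-\frac\tau2\norm p^2$ and $a=(\tau-c)P$.
\end{proof}

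\subsection{Non-asymptotic bounds for the approximate basic PGD}

\begin{theorem}[\textbf{Last-iterate bound for AxPGD}]\label{thm:upper}
Let $k\ge1$, $0<\delta<1$ and $J=\min\{k,\lceil b\delta/v\rceil\}$. With
probability at least $1-\delta$,
\[
\Delta_k\le\frac{D^2}{2sk}+\frac v2\log k+
\min\Big\{\kappa\Big(6+2\log\frac1\delta\Big),\ \
\frac v\delta\Big(10+\frac32\log J\Big),\ \ bk\Big\}.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:step}(c) at steps $i=1,\dots,k-1$ with $\tau=k-i+1$ and
$c=1$, and then part (a) at step $k$. With $w_j=1/\max\{j,1\}$ we get
\[
\Delta_k\le f_k(x^0)+\Sigma_1+\Sigma_2,\qquad
\Sigma_1=\sum_{i=1}^{k-1}\Big(P_iY_i-\frac{P_i^2}2\Big),\qquad
\Sigma_2=\frac12\sum_{j=0}^{k-1}w_jZ_{k-j}^2 .
\]
By \eqref{eq:env}, $f_k(x^0)\le D^2/(2k)$. The three entries of the minimum are
deterministic, so we may treat them separately.

\emph{Third entry.} Every summand of $\Sigma_1$ and $\Sigma_2$ contributes at
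most $b/2$. The same argument can be started at any time, so almost surely
\begin{equation}\label{eq:sure}
f(x^{i+N})\le f_N(x^i)+Nb\qquad\text{for all integers } i\ge0,\ N\ge1 .
\end{equation}

\emph{First entry.} Lemma~\ref{lem:prob}(i) gives $\E e^{\Sigma_1/\kappa}\le1$.
Put $\lambda=b/(2\kappa)$. Then
$\lambda=\ell+\ell/(e^{2\ell}-1)\le\ell+\frac12$, so $qe^\lambda\le\sqrt e$. For
$0<w\le1$, convexity of the exponential gives
\[
\E_{i-1}e^{w\lambda Z_i^2/b}\le1+q(e^{w\lambda}-1)
\le1+qw\lambda+qw^2e^\lambda
\le\exp\Big(\frac{vw}{2\kappa}+\sqrt e\,w^2\Big).
\]
Since $\sum w_j\le2+\log k$ and $\sqrt e\sum w_j^2\le\sqrt e(1+\pi^2/6)<5$, and
since $v<\kappa$,
\[
\log\E e^{\Sigma_2/\kappa}\le\frac v{2\kappa}\log k+6 .
\]
By the Cauchy--Schwarz inequality,
$\log\E e^{(\Sigma_1+\Sigma_2)/(2\kappa)}$ is at most half of this. Markov's
inequality gives the claim.

\emph{Second entry.} Lemma~\ref{lem:prob}(iii) with $\alpha=1/(2v)$ shows that
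$\Sigma_1\le6v/\delta$ except with probability $\delta/3$. By Markov's
inequality, the terms of $\Sigma_2$ with $j\le J$ add up to at most
$\frac{3v}{2\delta}(2+\log J)$ except with probability $\delta/3$.

If there are further terms, then $J\ge b\delta/v$. Their conditional means add
up to at most $\frac v2\log k$. The remaining martingale has variance at most
\[
\sum_{j>J}\frac{vb}{4j^2}\le\frac{vb}{4J}\le\frac{v^2}{4\delta},
\]
so it exceeds $v/\delta$ with probability at most $\delta/4$. Adding these
estimates completes the proof.
\end{proof}

All our lower bounds come from one construction. It uses the Huber functions of
Drori and Teboulle~\cite{dt}, placed on separate coordinates as in~\cite{gs,cr}.
Let $\phi_a(y)=y^2/2$ for $|y|\le a$ and $\phi_a(y)=a|y|-a^2/2$ otherwise. Take
$h=0$, $g(x)=\sum_j\phi_{a_j}(x_j)$, and
\begin{equation}\label{eq:hard}
x^i=x^{i-1}-\nabla g(x^{i-1})+\zeta^i,
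\end{equation}
with independent centered perturbations $\zeta^i$. This is AxPGD with gradient
errors $\xi^i=-\zeta^i$ only. It is also AxPGD with proximal errors only, namely
$r^i=\zeta^i$ and $\epsilon_i=\norm{\zeta^i}^2/2$. In both cases
$Z_i=\norm{\zeta^i}$. Coordinates start at $0$ unless stated otherwise, and they
stay there until they are perturbed.

\begin{lemma}[\textbf{Cost of a displacement}]\label{lem:huber}
In \eqref{eq:hard}, consider a coordinate with slope $a=S/(2j+1)$, where
$1\le j\le k$. Suppose that its value at time $k-j$, plus the perturbations it
receives in the last $j$ steps, has modulus at least $S$. Then it contributes at
least $S^2/(4j+2)$ to $\Delta_k$.
\end{lemma}
\begin{proof}
Since $|\phi_a'|\le a$, its final modulus is at least $S-ja$. Since
$\phi_a(y)\ge a|y|-a^2/2$, its contribution is at least
$aS-(j+\frac12)a^2=S^2/(4j+2)$.
\end{proof}

Below, the slopes are always those prescribed by this lemma.

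\begin{theorem}[\textbf{The worst-case quantile up to universal constants}]
\label{thm:order}
For $k\ge1$ and $0<\delta\le1/2$, define
\[
T=\begin{cases}
\dfrac v\delta\,\log\Big(e\min\Big\{k,\dfrac{b\delta}v\Big\}\Big),
&\delta\ge v/b,\\[3mm]
b\,\min\Big\{k,\dfrac{\log(e/\delta)}{\log(eb/v)}\Big\},&\delta<v/b .
\end{cases}
\]
Then
\[
\frac1{54}\Big(\frac{D^2}{sk}+v\log(ek)+T\Big)\le Q_k(\delta)
\le12\Big(\frac{D^2}{sk}+v\log(ek)+T\Big).
\]
\end{theorem}
\begin{proof}
If $\delta\ge q$, then $J\le2\min\{k,\delta/q\}$, and the second entry in
Theorem~\ref{thm:upper} is at most $12T$. If $\delta<q$, the smaller of the other
two entries is at most $6T$ by \eqref{eq:kappabounds}. This proves the upper
bound.

For the lower bound it suffices to show that $Q_k(\delta)$ is at least each of
$D^2/(6k)$, $v\log(ek)/12$ and $T/36$. Note that $Q_k(\delta)\ge t$ whenever some
instance has $\PP(\Delta_k\ge t)>\delta$. Write $H_m=\sum_{j\le m}1/j$, so that
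$H_m\ge\max\{1,\log(m+1)\}$.

A coordinate started at $D$ contributes $D^2/(4k+2)\ge D^2/(6k)$. Next, for each
$j\le k$, perturb coordinate $j$ at step $k-j+1$ by $\pm\sqrt v$ with a fair
sign. Then, surely,
\[
\Delta_k\ge\sum_{j\le k}\frac v{4j+2}\ge\frac{vH_k}6\ge\frac{v\log(ek)}{12}.
\]

\emph{The term $T$ when $\delta\ge q$.} Let
$m=\lfloor\min\{k,\sqrt{\delta/q}\}\rfloor$ and $t=vH_m/(2\delta)$. Then $t\ge v$
and $tm\le vm^2/(2\delta)\le b$. For each $j\le m$, perturb coordinate $j$ at
step $k-j+1$ by $\pm\sqrt{tj}$ with probability $v/(2tj)$ each, and by $0$
otherwise. These errors satisfy Model~\ref{model}. At least one of them is
nonzero with probability at least
\[
1-e^{-vH_m/t}=1-e^{-2\delta}>\delta,
\]
and then $\Delta_k\ge t/6$. Finally $t/6\ge T/36$, because
$3H_m\ge1+\log\min\{k,\delta/q\}$.

\emph{The term $T$ when $\delta<q$.} Let $\lambda=\log(e/\delta)/\log(e/q)$. If
$\lambda<2$, perturb only the last step, by $\pm\sqrt b$ with probability $q/2$
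each. Then $\Delta_k\ge b/6\ge T/12$ with probability $q>\delta$.

If $\lambda\ge2$, we use a run of unfavorable errors, as in~\cite{cc}. Let
$m=\min\{k,\lfloor\lambda\rfloor-1\}\ge\frac13\min\{k,\lambda\}$, and perturb one
coordinate with law $\pi$ in each of the last $m$ steps. All these perturbations
equal $\sqrt b$ with probability
\[
\Big(\frac q{1+q}\Big)^m>\Big(\frac qe\Big)^{\lambda-1}=\frac\delta q>\delta,
\]
and then $\Delta_k\ge bm^2/(4m+2)\ge T/18$.
\end{proof}

\subsection{Asymptotic bounds for the approximate basic PGD}
We now turn to the constants.

\begin{theorem}[\textbf{Sharp constants at a fixed iteration}]\label{thm:sharp}
Fix $v<b$ and let $k\to\infty$. Let $\delta\le1/2$ and $D$ depend on $k$, with
$\log(1/\delta)=o(k)$ and $D^2/s=o(k^2)$. Put
\[
A=\frac{D^2}{4sk}+\frac v4\log k,\qquad B=\frac\kappa2\log\frac1\delta .
\]
For every fixed $\beta\in(0,\rho]$,
\begin{equation}\label{eq:sharp}
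(1-o(1))(A+B)\le Q_k(\delta)
\le(1+o(1))\Big(\frac A{1-\beta}+\frac\rho\beta B\Big).
\end{equation}
In particular $Q_k(\delta)\le(1+\rho+o(1))(A+B)$. If $A/B\to0$ or
$A/B\to\infty$, then $Q_k(\delta)\sim A+B$.
\end{theorem}
\begin{proof}
The last assertions follow from \eqref{eq:sharp} by taking, respectively,
$\beta=\rho/(1+\rho)$, $\beta=\rho$, and $\beta$ arbitrarily small. Fix
$\eta\in(0,1)$. Implied constants below depend only on $v,b,\beta,\eta$.

\emph{Lower bound.} Let $u=\log(1/\delta)$ and $m=\lfloor(1-\eta)u/I\rfloor$. If
$u$ exceeds a suitable constant, the event in Lemma~\ref{lem:prob}(ii) has
probability greater than $\delta$. Otherwise reset $m=0$. In either case $m<k$
for large $k$.

Start one coordinate at $D$. Perturb a second one with law $\pi$ in the last $m$
steps. For $m<j\le k$, perturb a fresh coordinate by $\pm\sqrt v$ at step
$k-j+1$. Only one coordinate is perturbed at each step, so Model~\ref{model}
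holds. By Lemma~\ref{lem:huber} and \eqref{eq:muI}, with probability greater
than $\delta$,
\[
\Delta_k\ge\frac{D^2}{4k+2}+\sum_{j=m+1}^k\frac v{4j+2}+\frac{\mu^2m^2}{4m+2}
\ge(1-o(1))A+(1-\eta)B-O(\log(u+2)).
\]
The last term is $o(A+B)$, and $\eta$ is arbitrary.

\emph{Upper bound: choice of parameters.} Put
\[
t=(1-\eta)^{-3}\Big(\frac A{1-\beta}+\frac\rho\beta B\Big),\qquad
\theta=(1-\eta)^2\,\frac{2\beta}v\le(1-\eta)^2\,\frac2\kappa .
\]
Then $t\to\infty$ and $t=o(k)$. Since $\Lambda(\lambda)\sim v\lambda^2/2$ as
$\lambda\to0$, we can fix $K$ such that
\begin{equation}\label{eq:local}
\Lambda(\lambda)\le\frac{v\lambda^2}{2(1-\eta)}
\qquad\text{for }0\le\lambda\le\theta\sqrt{8/K}.
\end{equation}
Fix an integer $N\ge2$ such that $\Gamma(\tau,c)\ge(1-\eta)(1-c/2)$ for all
$\tau\ge N$ and $c\in\{2\eta,2(1-\beta)\}$. Going backwards in time, define
\[
\tau_{k-N}=N,\qquad\tau_{i-1}=\tau_i+c_i,\qquad
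c_i=\begin{cases}
2\eta,&\tau_i<Kt\quad\text{(late steps)},\\
2(1-\beta),&\tau_i\ge Kt\quad\text{(early steps)}.
\end{cases}
\]
There are $O(t)=o(k)$ late steps. Hence
\begin{equation}\label{eq:tau}
\tau_0\sim2(1-\beta)k,\qquad
\sum_i\frac1{\tau_i}\le\frac{\log k}{2(1-\beta)}+O(\log t),\qquad
\sum_i\frac1{\tau_i^2}=O(1).
\end{equation}
Set $V_i=f_{\tau_i}(x^i)$ and $\Gamma_i=\Gamma(\tau_{i-1},c_i)$.
Lemma~\ref{lem:step}(c) gives
\begin{equation}\label{eq:V}
V_i\le V_{i-1}+P_iY_i-\Gamma_iP_i^2+\frac{Z_i^2}{2\tau_i},
\qquad1\le i\le k-N .
\end{equation}

\emph{The linear terms.} We claim that
$\Lambda(\theta P_i)\le\theta\Gamma_iP_i^2$ whenever $V_{i-1}\le t$. At a late
step this follows from Lemma~\ref{lem:prob}(i), because
$\kappa\theta/2\le(1-\eta)^2\le\Gamma_i$. At an early step, \eqref{eq:env} gives
\[
P_i^2\le4\norm{\nabla f_{\tau_{i-1}}(x^{i-1})}^2
\le\frac{8V_{i-1}}{\tau_{i-1}}\le\frac8K .
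\]
Thus \eqref{eq:local} applies, and
$v\theta/(2(1-\eta))=(1-\eta)\beta\le\Gamma_i$. This proves the claim. Put
\[
M_i=\sum_{j\le i}\mathbf 1\{V_{j-1}\le t\}\,(P_jY_j-\Gamma_jP_j^2).
\]
By the claim, $e^{\theta M_i}$ is a supermartingale. The maximal inequality
shows that, with probability at least $1-\delta/2$,
\[
\max_iM_i\le\frac{\log(2/\delta)}\theta=(1-\eta)^{-2}\frac\rho\beta B+O(1).
\]

\emph{The quadratic terms.} By \eqref{eq:env}, \eqref{eq:tau} and the
Azuma--Hoeffding inequality, with probability at least $1-\delta/2$,
\[
V_0+\sum_i\frac{Z_i^2}{2\tau_i}
\le\frac{D^2}{2\tau_0}+\frac v2\sum_i\frac1{\tau_i}
+O\Big(\sqrt{\log(2/\delta)}\Big)\le\frac A{1-\beta}+o(t).
\]

The two bounds add up to at most $(1-\eta)t+o(t)$, which is below $t$ for large
$k$. When both hold, induction on $i$ in \eqref{eq:V} shows that $V_i\le t$ for
all $i\le k-N$. Then \eqref{eq:sure} gives $\Delta_k\le t+Nb$. Since $\eta$ is
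arbitrary, the upper bound follows.
\end{proof}

\subsection{Time-uniform bounds for the approximate basic PGD}
A union bound over iterations adds $\frac\kappa2\log k$ to the term
$\frac v4\log k$, and it keeps the factor $1+\rho$. The next theorem removes
both the variance term and that factor. Its hypothesis says that the bound on
the error size is at least three times the bound on its root mean square.

\begin{theorem}[\textbf{The exact envelope of AxPGD}]\label{thm:uniform}
Let $b\ge9v$. The constants $C_\theta$ and $C_\eta$ below depend only on their
subscript and on $v$, $b$ and $D^2/s$.
\begin{enumerate}
\item[(a)] For $0<\theta<2/\kappa$ and all $k\ge1$,
$\ \frac1k\sum_{i=1}^k\E e^{\theta\Delta_i}\le C_\theta$.
\item[(b)] For $\eta>0$ and $0<\delta<1$, with probability at least $1-\delta$,
\[
\Delta_k\le(1+\eta)\,\frac\kappa2\,\log\frac k\delta+C_\eta
\qquad\text{for all }k\ge1 .
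\]
\item[(c)] Almost surely,
\[
\limsup_{k\to\infty}\frac{\Delta_k}{\log k}\le\frac\kappa2
=\frac{b^2-v^2}{4b\log(b/v)} .
\]
Equality holds almost surely for a one-dimensional problem with independent,
identically distributed errors.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\theta<2/\kappa$. Since $\kappa/v\ge\sinh(\log9)/\log9>2$, we have
$\theta v<1$. Let $N\ge2$ be an integer to be chosen, and put $F=f_N$. For
$t>0$, let $d_t(x)$ be the distance from $x$ to the closed convex set
$\{F\le t\}$. Define
\[
U(x)=e^{\theta F(x)},\qquad
W(x)=\frac{\theta^2}2\int_0^\infty e^{\theta t}d_t(x)^2\,dt .
\]
We use the notation of Lemma~\ref{lem:step}, and we write $U,W$ and $U^+,W^+$
for the values at $x$ and $x^+$. The function $W$ will supply the drift where
$F$ is flat, and $U$ will supply it where $F$ is steep.

\emph{Step 1: a ball inside each sublevel set.} For every $t>0$ there are
$\tau\ge N$, $z=\prox_{\tau f}(x)$ and $R\ge0$, measurable functions of $(x,t)$,
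such that
\begin{equation}\label{eq:ball}
t=f(z)+\frac{R^2}{2N},\qquad d_t(x)=(\norm{x-z}-R)_+ .
\end{equation}
If $t\ge F(x)$, take $\tau=N$ and define $R$ by the first equation. Then
$R\ge\norm{x-z}$ by \eqref{eq:env}, as required.

If $t<F(x)$, let $x'$ be the projection of $x$ onto $\{F\le t\}$, and put
$p=\nabla F(x')$. Since $t>\min F$, the optimality conditions give $F(x')=t$ and
$x-x'=\lambda p$ for some $\lambda>0$. Let $z=\prox_{Nf}(x')=x'-Np$ and
$R=N\norm p$. Then $p\in\partial f(z)$ and $x-z=(N+\lambda)p$. Hence
$z=\prox_{(N+\lambda)f}(x)$, and \eqref{eq:ball} follows from \eqref{eq:env}.

In both cases, the first equation in \eqref{eq:ball} shows that the ball with
center $z$ and radius $R$ lies in $\{F\le t\}$.

\emph{Step 2: the distance to one sublevel set.} Put $a=\norm{x-z}$ and
$y=\norm{x^+-z}$. Lemma~\ref{lem:step}(c) gives $\norm{\tilde x-z}\le a$. By part
(b) of that lemma there is thus a linear error term $Y_t$ with
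\begin{equation}\label{eq:X}
y^2+2\big(f(x^+)-f(z)\big)\le X:=a^2+2aY_t+2Z^2 .
\end{equation}
Let $\omega(u)=(\sqrt u-R)_+^2$, a convex function on $[0,\infty)$. We claim that
\begin{equation}\label{eq:omega}
d_t(x^+)^2+2\big(F(x^+)-t\big)_+\le\omega(X).
\end{equation}
If $F(x^+)\le t$, the left side vanishes. Otherwise $y>R$ and
$d_t(x^+)^2\le\omega(y^2)$. The point $z'=z+(1-R/y)(x^+-z)$ is at distance $R$
from $x^+$, so convexity of $f$ gives
\[
F(x^+)\le f(z')+\frac{R^2}{2N}\le t+(1-R/y)\big(f(x^+)-f(z)\big).
\]
Now $1-R/y=\omega'(y^2)$. By \eqref{eq:X}, the left side of \eqref{eq:omega} is
at most $\omega(y^2)+\omega'(y^2)(X-y^2)\le\omega(X)$, which proves the claim.

The number $\omega(X)$ is the squared distance from the point
$\big(a+Y_t,\sqrt{2Z^2-Y_t^2}\big)\in\R^2$ to the disc of radius $R$ about the
origin. This squared distance has a $2$-Lipschitz gradient. Expanding at $(a,0)$
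gives $\omega(X)\le d_t(x)^2+2d_t(x)Y_t+2Z^2$. Therefore
\[
d_t(x^+)^2+2\big(F(x^+)-t\big)_+
\le d_t(x)^2+2d_t(x)Y_t+2Z^2\,\mathbf 1\big\{t<\max\{F(x),F(x^+)\}\big\}.
\]
The indicator may be inserted because, when it is zero, every other term is zero
too. Take conditional expectations, multiply by $\frac{\theta^2}2e^{\theta t}$
and integrate over $t>0$. This gives
\begin{equation}\label{eq:W}
\E_{k-1}\big[W^++U^+-1-\log U^+\big]
\le W+\theta\,\E_{k-1}\big[Z^2\max\{U,U^+\}\big].
\end{equation}

\emph{Step 3: combining the two functions.} Lemma~\ref{lem:step}(c) with $c=0$
gives $F(x^+)\le F(x)+PY-P^2+b/(2N)$. Set
\[
\chi=e^{\theta b/(2N)},\qquad\gamma=\theta(1-\kappa\theta/2)>0,\qquad
\varphi(P)=\exp\big(\theta(P\sqrt b-P^2)_+\big).
\]
Then, using Lemma~\ref{lem:prob}(i) for the second inequality,
\begin{equation}\label{eq:U}
\max\{U,U^+\}\le\chi\varphi(P)U,\qquad \E_{k-1}U^+\le\chi e^{-\gamma P^2}U .
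\end{equation}
Let $\alpha=(1-\theta v)/4>0$. The function $\varphi$ is bounded and continuous,
and $\varphi(0)=1$. So there is $K\ge0$, \emph{independent of $N$}, such that
\[
\theta v\,\varphi(P)+Ke^{-\gamma P^2}\le\theta v+\alpha+K=K+1-3\alpha
\qquad\text{for all }P\ge0 .
\]
Now choose $N$ so large that $\chi(K+1-3\alpha)\le K+1-2\alpha$. Adding
$K\E_{k-1}U^+$ to both sides of \eqref{eq:W} and using \eqref{eq:U}, we obtain
\[
\E_{k-1}\big[W^++(K+1)U^+-1-\log U^+\big]\le W+(K+1-2\alpha)U .
\]
Since $1+\log U^+\le\alpha U^++\log(1/\alpha)$, the nonnegative function
$\Phi=W+(K+1-2\alpha)U$ satisfies
\begin{equation}\label{eq:drift}
\E_{k-1}\big[\Phi(x^k)+\alpha U(x^k)\big]\le\Phi(x^{k-1})+\log(1/\alpha).
\end{equation}

\emph{Step 4: the upper bounds.} We have $F(x^0)\le D^2/(2N)$ and
$d_t(x^0)\le D\,\mathbf 1\{t<F(x^0)\}$. Hence
$\Phi(x^0)\le(\theta D^2/2+K+1)e^{\theta D^2/(2N)}$. Summing \eqref{eq:drift}
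gives $\sum_{i=0}^k\E U(x^i)\le Ck$, where $C$ depends only on $\theta,v,b,D$.
By \eqref{eq:sure}, $\Delta_i\le F(x^{i-N})+Nb$ for $i\ge N$, and
$\Delta_i\le D^2/2+Nb$ for $1\le i<N$. This proves (a).

For (b), choose $\theta<2/\kappa$ and $\eta'>0$ with
$(1+\eta')/\theta\le(1+\eta)\kappa/2$. Summing over dyadic blocks, (a) gives
\[
\E\sum_{k\ge1}k^{-1-\eta'}e^{\theta\Delta_k}
\le C':=2C_\theta\sum_{j\ge0}2^{-j\eta'} .
\]
With probability at least $1-\delta$, the series is at most $C'/\delta$, and so
is each of its terms. Taking logarithms gives (b). Letting $\delta$ and $\eta$
tend to $0$ gives the inequality in (c).

\emph{Step 5: equality.} In \eqref{eq:hard}, take one coordinate with slope
$a=\mu/2$, start at $0$, and let every $\zeta^i$ have law $\pi$. Since
$q\le1/3$, we have $\zeta^i\ge-a$. By induction,
$x^i=(x^{i-1}-a)_++\zeta^i\ge-a$. If $m$ consecutive perturbations add up to at
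least $\mu m=2am$, then at the end of that block $x^k\ge a(m-1)$. By
\eqref{eq:muI},
\[
\Delta_k\ge a^2\big(m-\tfrac32\big)=\frac\kappa2\,I\big(m-\tfrac32\big).
\]
Fix $\eta\in(0,1)$. For large $j$, take $\lfloor2^j/m_j\rfloor$ disjoint blocks
in $[2^j,2^{j+1})$, each of length $m_j=\lfloor(1-\eta)j\log2/I\rfloor$. By
Lemma~\ref{lem:prob}(ii), each block has the property above with probability
$2^{-(1-\eta+o(1))j}$. These events are independent, and their probabilities
have an infinite sum. The second Borel--Cantelli lemma gives
$\limsup_k\Delta_k/\log k\ge(1-\eta)\kappa/2$ almost surely. Let $\eta\to0$.
\end{proof}

By the equality case, the threshold $2/\kappa$ in (a) cannot be raised, and the
coefficient of $\log k$ in (b) cannot be taken below $\kappa/2$. The same holds
for the coefficient of $\log(1/\delta)$, by Theorem~\ref{thm:sharp} with
$\log(1/\delta)=\sqrt k$.

\subsection{Convergence bounds for the averaged and accelerated PGD}
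For completeness, we show that the factor $p^k$ of~\cite{hwm,hwwm} is also
unnecessary for the averaged and accelerated iterates. The argument uses
standard tools, and we make no claim of optimality for it. Sub-Gaussian
counterparts with exact proximal steps are in~\cite{lnnen}.

Let $\alpha_0=0$, and let $\alpha_k\ge1$ solve
$\alpha_k^2-\alpha_k=\alpha_{k-1}^2$. The accelerated scheme~\cite{bt} with
errors (AxAPGD) replaces $x^{k-1}$ in \eqref{eq:axpgd}, and in the definition of
$\bar x^k$, by
\[
y^k=x^{k-1}+\frac{\alpha_{k-1}-1}{\alpha_k}(x^{k-1}-x^{k-2}),\qquad x^{-1}=x^0 .
\]

\begin{proposition}[\textbf{Bernstein bounds for averaged AxPGD and AxAPGD}]
Let $u=\log(2/\delta)$ and $E=2\sqrt{vku}+\sqrt b\,u$. Each of the following
holds with probability at least $1-\delta$:
\[
\frac1k\sum_{i=1}^k\Delta_i\le\frac1{2k}\Big(\frac D{\sqrt s}+E\Big)^2
\quad\text{for AxPGD},\qquad
\Delta_k\le\frac12\Big(\frac{2D}{\sqrt s\,(k+1)}+E\Big)^2
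\quad\text{for AxAPGD}.
\]
\end{proposition}
\begin{proof}
Let $\mathcal E_0=\norm{x^0-x^\star}^2$. For AxPGD put $w_i=1$, $z^i=x^\star$
and $\mathcal E_i=\norm{x^i-x^\star}^2+2\sum_{j=1}^i\Delta_j$. For AxAPGD put
\[
w_i=\alpha_i,\qquad
z^i=(1-\alpha_i^{-1})x^{i-1}+\alpha_i^{-1}x^\star,\qquad
\mathcal E_i=\alpha_i^2\big(\norm{x^i-z^i}^2+2\Delta_i\big).
\]
In the latter case $z^1=x^\star$ and $y^1=x^0$. For $i\ge2$ we have
$\alpha_i(y^i-z^i)=\alpha_{i-1}(x^{i-1}-z^{i-1})$ and
$\alpha_i^2f(z^i)\le\alpha_{i-1}^2\Delta_{i-1}$.

Lemma~\ref{lem:step}(b) holds for a step from any point. Applied to the
error-free step $\tilde x^i$, it gives
$w_i^2\norm{\tilde x^i-z^i}^2\le\mathcal E_{i-1}$ for both schemes. Applied to
the actual step, it then gives linear error terms $Y_i$ with
\[
\mathcal E_i\le\mathcal E_{i-1}+2w_i\sqrt{\mathcal E_{i-1}}\,Y_i+2w_i^2Z_i^2 .
\]

Following the idea of Kallenberg and Sztencel~\cite{ksz}, we build a martingale
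$G_i$ in $\R^2$ with $\norm{G_0}=D$ and $\norm{G_i}^2\ge\mathcal E_i$. Put
$Y_i'=Y_i\sqrt{\mathcal E_{i-1}}/\norm{G_{i-1}}$, with $0/0=0$. Give the
increment the component $w_iY_i'$ along $G_{i-1}$ and the orthogonal component
$\pm w_i(2Z_i^2-Y_i'^2)^{1/2}$, with an independent fair sign. Expanding
$\norm{G_i}^2$ verifies the domination, and the increment has norm
$\sqrt2\,w_iZ_i$.

By Pinelis's inequality~\cite[Theorem~3.4]{pinelis}, a Euclidean martingale with
increments bounded by $a$ and total conditional variance at most $V$ moves by
more than $\sqrt{2Vu}+2au/3$ with probability at most $2e^{-u}$. Here
$a=\sqrt{2b}\,w_k$ and $V=2vkw_k^2$. Thus $\sqrt{\mathcal E_k}\le D+w_kE$ with
probability at least $1-\delta$. Both claims follow, since $\alpha_k\ge(k+1)/2$.
\end{proof}

\section{NUMERICAL ILLUSTRATION}\label{sec:num}
The table evaluates the constants above; it involves no simulation. The number
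$\bar v=b/\log(1+(e-1)b/v)$ is the smallest sub-Gaussian parameter in
\eqref{eq:subg} that covers all gradient errors allowed by Model~\ref{model}.
\begin{center}
\begin{tabular}{c|cccc}
$b/v$ & $10$ & $10^2$ & $10^3$ & $10^4$\\\hline
$\bar v/v$ & $3.4$ & $19$ & $134$ & $1025$\\
$\kappa/b$ & $0.215$ & $0.109$ & $0.072$ & $0.054$\\
$1+\rho$ & $1.465$ & $1.092$ & $1.014$ & $1.002$
\end{tabular}
\end{center}
The ratio $\bar v/v$ is the gain over \eqref{eq:subg} in the coefficient of
$\log k$, apart from absolute constants. The ratio $\kappa/b$ compares the tail
scale with the one obtained from the range alone. The factor $1+\rho$ bounds the
asymptotic ratio of the upper and lower bounds in Theorem~\ref{thm:sharp}.

\section{CONCLUSIONS}\label{sec:concl}
For AxPGD with centered gradient and proximal errors of given variance and
range, we found the worst-case quantiles of the last iterate up to universal
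constants, the exact constant of their far tail, and the exact almost-sure
envelope. Several questions remain open. When $A$ and $B$ in
Theorem~\ref{thm:sharp} are comparable, the quantile is determined only within
the factor $1+\rho$. Theorem~\ref{thm:uniform} is proved only for $b\ge9v$. Some
of the fixed-iteration lower bounds use a dimension that grows with $k$, so
better bounds may hold in a fixed dimension. Finally, we have not treated the
approximate ADMM scheme of~\cite{hwm}.

\end{document}
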